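# Jackknife variance estimation for quantiles of mixture components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delete-one jackknife is studied for a quantile of one component in a mixture with varying concentrations. For i.i.d. samples this variance estimator is known to be inconsistent. For mixtures its behavior is shown to be governed by the residuals of a least squares regression between the concentrations. A necessary and sufficient condition for consistency is obtained, and another one for the ratio of the estimator to the asymptotic variance to tend to zero. Both cases occur. Apart from a lattice case, the limit distribution of this ratio is found in terms of first passage times of a Lévy process. A modification which is consistent for all the designs considered is described.

## 1 Introduction

In a mixture with varying concentrations (MVC) every observation comes from one of $M$ unknown distributions. The mixing probabilities are known and change from one observation to another [8]. Characteristics of a component are estimated with the minimax weights, which are unequal and typically of both signs.

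Maiboroda and Sugakova [9] adapted the jackknife to this model by recomputing the weights after each deletion. They proved its consistency for smooth functions of weighted means. Smooth estimating equations were treated later in [7]. We ask what the same jackknife does for a quantile of a component. On quantile estimation in MVC, see [10].

For i.i.d. data, quantiles are the standard counterexample. The ratio of the jackknife variance to the asymptotic one stays random, and its limit involves a squared exponential variable (Efron [4], Martin [11]). Shao and Wu [15] restored consistency by deleting many observations at once, and simulations in [14] suggest that deleting whole clusters can have a similar effect. We know of no limit theorem or consistency criterion for the delete-one jackknife of a quantile with unequal or signed weights.

We show that the i.i.d. behavior is only one of three possibilities. For some concentrations the delete-one jackknife is *consistent*. For others the ratio tends to *zero*, so the coverage probability of jackknife intervals tends to zero, although the estimator is never biased downward. We characterize both cases exactly and describe the limits between them. The only assumption on the design is that the least eigenvalue of its Gram matrix tends to infinity. The criteria also apply to weighted quantiles of i.i.d. samples.

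Section 2 introduces the quantile estimator. The two criteria are stated in Section 3 and the limit distribution in Section 4. Section 5 gives examples, and Section 6 a consistent modification. Section 7 contains the proofs, and Section 8 concludes.

## 2 Quantile estimators for mixtures with varying concentrations

Let $\xi_1,\dots,\xi_n$ be independent real observations with distribution functions
$$F_j(x)=\sum_{m=1}^M p_j^{(m)}F^{(m)}(x).$$
The number $M$ and the components $F^{(m)}$ are fixed. The probability vectors $p_j=(p_j^{(1)},\dots,p_j^{(M)})^T$ are known and may depend on $n$. Let $\Gamma=\sum_jp_jp_j^T$ have least eigenvalue $\lambda_n>0$. The minimax weights and the weighted empirical distribution functions are
$$a_j^{(m)}=(\Gamma^{-1}p_j)_m,\qquad \hat F^{(m)}(x)=\sum_{j=1}^na_j^{(m)}\mathbf 1\{\xi_j\le x\}.$$
They satisfy $\sum_ja_j^{(m)}=1$ and $\mathsf E\hat F^{(m)}=F^{(m)}$.

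Fix a component $k$ and write $a_j=a_j^{(k)}$, $\hat F=\hat F^{(k)}$. Let $F^{(k)}(q)=\alpha\in(0,1)$. We estimate $q$ by
$$\hat q=\hat Q(\alpha),\qquad \hat Q(y)=\inf\{x:\hat F(x)\ge y\}.$$
This is the quantile of the monotone correction $\sup_{y\le x}\hat F(y)$.

Put
$$N=\Big(\sum_ja_j^2\Big)^{-1}=\frac1{(\Gamma^{-1})_{kk}},\qquad r_j=Na_j,\qquad \bar r=\max_j|r_j|,\qquad h_j=p_j^T\Gamma^{-1}p_j .$$
The number $N$ is an effective sample size. The $r_j$ are the residuals of the least squares regression, without intercept, of $p_j^{(k)}$ on the other $M-1$ concentrations. By the Cauchy–Schwarz inequality,
$$\sum_jr_j^2=N,\qquad \lambda_n\le N\le n,\qquad r_j^2/N\le h_j\le1/\lambda_n. \tag{1}$$

**Theorem 1.** *Assume that:*

1. *$\lambda_n\to\infty$.*
2. *Each $F^{(m)}$ has a continuous positive density $f^{(m)}$ in a neighborhood of $q$.*

*Let $\pi_j=F_j(q)$ and*
$$s_n^2=\frac1N\sum_jr_j^2\pi_j(1-\pi_j),\qquad v_n=\frac{s_n^2}{Nf^{(k)}(q)^2}.$$
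*Then $\zeta_n=(\hat q-q)/\sqrt{v_n}$ converges weakly to a standard normal variable $\zeta$.*

Results of this kind are known [10]. A proof is included because Assumption 1 allows ill-conditioned designs, such as those of [1].

## 3 Jackknife estimation of the variance

Let $\hat F_{i-}$ and $\hat q_{i-}$ be computed without the $i$-th observation, with the minimax weights of the remaining design. The updating formula in Section 4 of [9] gives
$$\hat F_{i-}(x)=\hat F(x)-\frac{a_i}{1-h_i}\Big(\mathbf 1\{\xi_i\le x\}-\sum_mp_i^{(m)}\hat F^{(m)}(x)\Big). \tag{2}$$
The estimator of [9] is $n\hat v_n$, where
$$\hat v_n=\sum_{i=1}^n(\hat q_{i-}-\hat q)^2 .$$
We study the ratio $R_n=\hat v_n/v_n$. Its behavior is determined by the distribution function
$$g_n(x)=\frac1N\sum_jr_j^2\,\mathbf 1\{|r_j|\le x\},$$
which depends on the concentrations only.

**Theorem 2.** *Under the assumptions of Theorem 1:*

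1. *$R_n$ is bounded in probability.*
2. *$R_n\to1$ in probability if and only if $g_n(x)\to0$ for every $x>0$.*
3. *$R_n\to0$ in probability if and only if $g_n(x)\to1$ for every $x>0$.*

In [9] it is assumed that $\Gamma/n$ has a nonsingular limit. Then (1) shows that $\bar r$ is bounded and $g_n(x)\le Cx^2$. So for all such designs the jackknife is inconsistent, but $R_n$ does not tend to zero.

Since $\hat q_{i-}$ does not depend on $\xi_i$, the Efron–Stein inequality [3, Theorem 3.1] gives $\mathsf E\hat v_n\ge\operatorname{Var}\hat q$ whenever this variance is finite. Nevertheless, in case 3 the probability that $\hat q\pm z\sqrt{\hat v_n}$ covers $q$ tends to zero for every $z$. The next theorem quantifies the underestimation.

**Theorem 3.** *If, in addition, $n\max_ja_j^2=O(\sum_ja_j^2)$, then $\hat v_n=O_P(1/n)$.*

Thus the jackknife reports at most the order of variance of an unmixed sample of size $n$, while the correct order is $1/N$. All theorems are proved in Section 7.

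## 4 Limit distribution of the jackknife estimator

Consider the probability measures
$$G_n=\frac1N\sum_jr_j^2\,\delta_{(r_j,p_j)}$$
on the product of $[-\infty,\infty]$ and the probability simplex. This space is compact, so every subsequence of $G_n$ has a weak limit point $G$. Put
$$\pi=\pi(p)=\sum_mp^{(m)}F^{(m)}(q),\qquad \varphi(p)=\sum_mp^{(m)}\frac{f^{(m)}(q)}{f^{(k)}(q)} .$$
Let $L$ be the Lévy process with $\mathsf Ee^{izL_t}=e^{t\psi(z)}$, where
$$\psi(z)=iz+\int\frac{e^{izr}-1-izr}{r^2}\,\varphi(p)\,G(dr,dp).$$
The fraction is extended by continuity: it is $-z^2/2$ at $r=0$ and $0$ at $r=\pm\infty$. The variable $L_1$ has mean 1 and finite variance. The process has a Brownian part exactly when $G\{r=0\}>0$. We call $L$ *lattice* if it takes values in $d\mathbb Z$ for some $d>0$.

For a path $\ell$ write $\bar\ell_t=\sup_{s\le t}\ell_s$, and define the measure
$$\tau^{x,\ell}(A)=\operatorname{Leb}\{t\ge0:\ x+\bar\ell_t\in A\}.$$
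Its distribution function is the first passage time of $x+\ell$. Measures on the line carry the vague topology. The map $(x,\ell)\mapsto\tau^{x,\ell}$ is continuous in the Skorokhod topology at every path with $\bar\ell_t\to\infty$.

We use the following renewal theorem. If $L$ is nonlattice with finite positive mean, then its overshoot above a level $y$ converges weakly to a finite variable $O_\infty$ as $y\to\infty$. See [5, Section 3.10] for the compound Poisson case and [2, Lemmas 2 and 3] for the other cases.

By the strong Markov property it follows that $\tau^{x,L}$ converges in distribution, as $x\to-\infty$, to a stationary random measure $\tau_*$. On each half-line $(y,\infty)$ this measure is distributed as $\tau^{y+O_\infty,L}$, with $O_\infty$ independent of $L$. It describes the passage times of the process "started from $-\infty$" constructed in [2].

Finally, let $s^2=\int\pi(1-\pi)\,dG$ and
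$$\gamma=\frac1{s^2}\int_{|r|=\infty}\pi(1-\pi)\,dG,\qquad
\Lambda=\frac1{s^2}\int_{0<|r|<\infty}\frac{\pi\,\delta_{r(1-\pi)}+(1-\pi)\,\delta_{-r\pi}}{r^2}\,dG. \tag{3}$$
Then $\gamma+\int u^2\Lambda(du)\le1$, with equality exactly when $G\{r=0\}=0$. For $u<0$, the symbols $[0,u]$ and $(0,u)$ mean $[u,0]$ and $(u,0)$.

**Theorem 4.** *Assume that:*

1. *The assumptions of Theorem 1 hold.*
2. *$G_n\to G$ weakly and $L$ is nonlattice.*

*Then $(\zeta_n,R_n)$ converges weakly to $(\zeta,R)$, where $R$ is independent of $\zeta$ and*
$$R=\gamma+\int\tau_*[0,u]^2\,\Lambda(du)<\infty\quad\text{a.s.}$$
*Suppose also that $\Lambda\ne0$. If $L$ has no Brownian part, then $\mathsf ER>1$. If $L$ has a Brownian part or is compound Poisson, then $R$ is unbounded.*

So the jackknife recovers the share of the variance carried by large residuals, loses the share carried by small ones, and distorts the rest randomly.

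The nonlattice assumption cannot be omitted. For an i.i.d. sample $L$ is a Poisson process. There $R_n$ is asymptotically $\mathcal E^2/\alpha$ or $\mathcal E^2/(1-\alpha)$, with $\mathcal E$ standard exponential, depending on the fractional part of $n\alpha$. Theorem 2 covers lattice designs too.

## 5 Examples

In the first three examples $M=2$ and $k=1$.

**Example 1.** Take the design $p_j^{(1)}=j/n$ used for the simulations in [9]. Then $N\sim n/4$ and $r_j=(3j/n-1)/2+o(1)$. The process $L$ is compound Poisson, with jumps $(3x-1)/2$ arriving at rate $4\varphi(x,1-x)\,dx$, $0<x<1$. The limit $R$ is unbounded and $\mathsf ER>1$.

**Example 2.** A large sample of size $n_1$ is contaminated: $p_j=(1-\delta,\delta)^T$ with $\delta\le1/2$. A small sample of size $n_2$ consists of the contaminant only. Suppose that $n_2\to\infty$ and $\delta^2n_1/n_2\to\infty$. The weights in the two samples are
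$$\frac1{(1-\delta)n_1}\qquad\text{and}\qquad-\frac{\delta}{(1-\delta)n_2}.$$
The second sample carries asymptotically all the mass of $G_n$, and its residuals are equivalent to $-(1-\delta)/\delta$. Hence *the jackknife is consistent if and only if $\delta\to0$*.

**Example 3.** Let $p_j^{(1)}=\frac12+\delta(2j-n-1)/n$, where $\delta\to0$ and $n\delta^2\to\infty$. Then $\bar r\sim2\delta$ and $N\sim4n\delta^2/3$. The estimator $\hat q$ is consistent and asymptotically normal, but $R_n=O_P(\delta^2)$ by Theorem 3.

**Example 4.** Let $M=1$, and use arbitrary weights $a_j\ge0$ with sum 1, renormalized after each deletion. Then (2) holds with $h_i=a_i$. The proofs need only $\mathsf E\hat F=F^{(k)}$, formula (2), uniform consistency of the $\hat F^{(m)}$, and the relations $\max_ih_i\to0$, $N\to\infty$, $\bar r^2/N\to0$. So all the theorems remain valid when $\lambda_n\to\infty$ is replaced by $\max_ja_j^2/\sum_ja_j^2\to0$.

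Take $a_j$ proportional to $j^{-\beta}$. For $0\le\beta<1/2$ the residual $r_j$ has order $(j/n)^{-\beta}$, and the jackknife is inconsistent. For $\beta=1/2$ we have $r_j\sim2\sqrt{n/j}/\log n$ and $g_n(x)=O(\log\log n/\log n)$, so the jackknife is consistent.

## 6 A consistent modification

Following the idea of Woodruff [16], one can apply the jackknife to the distribution function and then invert:
$$\hat e^2=\sum_i\big(\hat F_{i-}(\hat q)-\hat F(\hat q)\big)^2,\qquad
\tilde v_n=\tfrac14\big(\hat Q(\alpha+\hat e)-\hat Q(\alpha-\hat e)\big)^2 .$$
By (2), this takes $O(n)$ operations once the sample is sorted.

**Theorem 5.** *Under the assumptions of Theorem 1, $\tilde v_n/v_n\to1$ in probability.*

## 7 Proofs

We first describe $\hat F$ near $q$ and then prove six lemmas. The letters $C,c$ denote positive constants, $n$ is large, and "w.h.p." means with probability tending to one. All statements apply to subsequences as well.

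After an affine change of variable, $q=0$ and $f^{(k)}(0)=1$. Near zero, the functions $F_j$, $1-F_j$ and $f_j=F_j'$ lie between $c$ and $C$. Put
$$\eta_j=N\xi_j,\qquad u_j=r_j(\mathbf 1\{\eta_j\le0\}-\pi_j),\qquad \Delta_i=N(\hat q_{i-}-\hat q),\qquad w=N^{3/4}.$$
Then $c|r_j|\le|u_j|\le|r_j|$, $c\le s_n^2\le 1/4$ and $R_n=\sum_i\Delta_i^2/(Ns_n^2)$.

Let $X_0(t)=N(\hat F(t/N)-\alpha)$. Symmetrization and Doob's inequality give
$$\mathsf E\sup_x|\hat F^{(m)}(x)-F^{(m)}(x)|\le4\Big(\sum_j(a_j^{(m)})^2\Big)^{1/2}\to0. \tag{4}$$
For $m=k$ the bound is $4/\sqrt N$. Hence w.h.p.
$$\sup_{t\le-w}X_0(t)<-w/2,\qquad X_0(w)>w/2. \tag{5}$$

Let $\mathcal F_t$ be the right-continuous filtration of the processes $\mathbf 1\{\eta_j\le t\}$. On $(-w,w]$ the jump measure of $X_0$ has compensator $\Pi_t(dr)\,dt$, where
$$\Pi_t=\frac1N\sum_jf_j(t/N)Z_j(t)\,\delta_{r_j},\qquad Z_j(t)=\frac{\mathbf 1\{\eta_j>t\}}{1-F_j(t/N)}.$$
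The $Z_j$ are independent bounded martingales with mean 1. Write $f_j=\sum_mp_j^{(m)}f^{(m)}$ and apply Doob's inequality for each $m$. For any numbers $c_j$ this gives
$$\sup_{|t|\le w}\Big|\sum_jc_jf_j(t/N)(Z_j(t)-1)\Big|=O_P\Big(\big(\textstyle\sum_jc_j^2\big)^{1/2}\Big).$$
Let $b_t=\int r\,\Pi_t(dr)$, and let $\chi$ be continuous on $[-\infty,\infty]$. Take $c_j=a_j$, noting that $\sum_ja_jf_j=f^{(k)}$, and then take $c_j=r_j^2\chi(r_j)/N$. We obtain, in probability,
$$\sup_{|t|\le w}|b_t-1|\to0,\qquad
\sup_{|t|\le w}\Big|\int r^2\chi(r)\Pi_t(dr)-\int\chi(r)\varphi(p)\,dG_n\Big|\to0. \tag{6}$$

Choose $\varepsilon_n\to0$ so that the stopping time
$$\rho=w\wedge\inf\{t\ge-w:|b_t-1|>\varepsilon_n\}$$
equals $w$ w.h.p. Let $X=X_0$ on $[-w,\rho]$, and extend $X$ linearly with slope 1 on both sides. Outside this interval redefine $b_t=1$ and $\Pi_t=0$. For $t<-w$ redefine $\mathcal F_t=\mathcal F_{-w}$. On the whole line we now have
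$$dX=b_t\,dt+dW_t,\qquad|b_t-1|\le\varepsilon_n,\qquad \frac{d\langle W\rangle_t}{dt}=\int r^2\Pi_t(dr)\le C \tag{7}$$
for almost all $t$, where $W$ is a martingale which vanishes before $-w$ and is constant after $\rho$.

Let $T(y)=\inf\{t:X(t)\ge y\}$, and let $\tau_n$ be the image of Lebesgue measure on $\mathbb R$ under the running maximum $\bar X$. Thus $\tau_n[y,y')=T(y')-T(y)$. By (5), w.h.p.
$$N\hat Q(\alpha+y/N)=T(y)\in(-w,w]\quad\text{for all }|y|\le w/2. \tag{8}$$

**Lemma 1.** *For every $A>0$,*
$$\sup_{|y|\le A\sqrt N}\Big|T(y)-y+\sum_ju_j\Big|=o_P(\sqrt N).$$

*Proof.* By (7), $\sup_t|W_t|=O_P(\sqrt w)$. So $|X(t)-X(0)-t|\le\varepsilon_n|t|+o_P(\sqrt N)$ uniformly in $t$. Also $X(0)=\sum_ju_j$ w.h.p., and this sum is $O_P(\sqrt N)$. The statement follows by inversion. ∎

**Lemma 2.** *For all $y\in\mathbb R$, $x\ge1$ and $\theta>0$:*

1. *$\mathsf E[T(y+x)-T(y)]\le Cx$.*
2. *$\mathsf P\{X(T(y))>y+x\}\le C/x$.*
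3. *$\displaystyle\lim_{K\to\infty}\limsup_n\mathsf P\Big\{\sup_{|u|\ge K}\Big|\frac{T(u)-T(0)}u-1\Big|>\theta\Big\}=0$.*

*Proof.* 1. Remove all jumps larger than $K_0$ from $X(T(y)+t)-X(T(y))$. By (7), the remaining process has drift at least $1-\varepsilon_n-C/K_0\ge1/2$ for a suitable constant $K_0$. Let $\vartheta$ be its first passage time of the level $x$. Then $T(y+x)-T(y)\le\vartheta$, and optional stopping gives $\frac12\mathsf E(\vartheta\wedge t)\le x+K_0$ for all $t$.

2. The event requires a jump larger than $y+x-\bar X(t-)$ at some time $t\le T(y)$. Since $\Pi_t(z,\infty)\le Cz^{-2}$, its probability is at most
$$C\,\mathsf E\int_{(-\infty,y)}\frac{\tau_n(dz)}{(y+x-z)^2}\le C\sum_{l\ge1}\frac{\mathsf E\,\tau_n[y-lx,\,y-(l-1)x)}{(lx)^2}\le\frac Cx .$$

3. Let $\theta\le1/3$, $\varepsilon_n\le\theta/2$ and $u\ge1/\theta$. By part 2 and Doob's inequality, outside an event of probability $C/(\theta^2u)$,
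$$|X(T(y)+t)-y-t|\le3\theta u\quad\text{for }0\le t\le2u.$$
This implies $|T(y+u)-T(y)-u|\le3\theta u$. Apply it with $y=0$ and $y=-u$ for $u=K(1+\theta)^l$, $l\ge0$. The exceptional probabilities sum to at most $C/(\theta^3K)$. Outside these events, monotonicity of $T$ bounds the supremum in the statement by $C\theta$. As $\theta$ is arbitrary, the claim follows. ∎

**Lemma 3.** *Assume that $G_n\to G$. Then:*

1. *Let $\sigma_n=O_P(\sqrt N)$ be stopping times, each of them bounded. The processes $L_n(t)=X(\sigma_n+t)-X(\sigma_n)$ converge weakly to $L$ and are asymptotically independent of $\mathcal F_{\sigma_n}$.*
2. *The sequence $(\zeta_n,\tau_n)$ is tight. For each $y\ge2$, any limit point $(\zeta,\tau)$ can be realized with*
$$\tau=\tau'+\tau^{O-y,L}. \tag{9}$$
*Here $\tau'$ is supported by $(-\infty,-y]$, $O\ge0$, $\mathsf P\{O>y/2\}\le C/y$, and $L$ is independent of $(\zeta,\tau',O)$.*
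3. *If $L$ is nonlattice, then in every limit point $\tau$ is distributed as $\tau_*$ and is independent of $\zeta$.*

*Proof.* 1. Put $\psi_t(z)=izb_t+\int(e^{izr}-1-izr)\Pi_t(dr)$. By (7) this is bounded for fixed $z$, so
$$\exp\Big\{izL_n(t)-\int_{\sigma_n}^{\sigma_n+t}\psi_s(z)\,ds\Big\}$$
is a martingale. By (6) the integral tends to $t\psi(z)$ in probability. Hence $\mathsf E[e^{izL_n(t)}\mid\mathcal F_{\sigma_n}]\to e^{t\psi(z)}$ in $L^1$. Applying this at successive times $\sigma_n+t_l$ gives convergence of the finite-dimensional distributions and the asymptotic independence. Tightness follows from (7) and Aldous' criterion [6, Theorem VI.4.5].

2. Tightness follows from Lemma 1 and part 1 of Lemma 2. Take $\sigma_n=T(-y)$ and $O_n=X(\sigma_n)+y$. Splitting the time axis at $\sigma_n$ gives $\tau_n=\tau_n'+\tau^{O_n-y,L_n}$, where $\tau_n'$ is $\mathcal F_{\sigma_n}$-measurable. Moreover, $\zeta_n=\sigma_n/(s_n\sqrt N)+o_P(1)$. Now pass to the limit along a subsequence, using part 1 and the overshoot bound of Lemma 2.

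3. Let $g\ge0$ be continuous with compact support, and put $\Phi(x)=\mathsf E\exp(-\int g\,d\tau^{x,L})$. For large $y$, (9) gives
$$\mathsf E\,e^{iz\zeta-\int g\,d\tau}=\mathsf E\,e^{iz\zeta}\Phi(O-y).$$
As $y\to\infty$, we have $O-y\to-\infty$ in probability. So the right side tends to $\mathsf Ee^{iz\zeta}\,\mathsf Ee^{-\int g\,d\tau_*}$. ∎

Weak convergence of $\tau_n$ does not control the deletions with small $r_j$, because their number may be much greater than $N$. The next two lemmas deal with them.

Let $\mathcal H$ be the $\sigma$-field which records which $\eta_j$ fall in $(-w,w]$, together with their values. Put $S=X_0(-w)$, let $\nu$ be the conditional law of $-S$ given $\mathcal H$, and let
$$\omega(x)=\sup_z\nu[z,z+x],\qquad J_\varepsilon=\{j:0<|r_j|\le\varepsilon\},\qquad
\kappa_n(\varepsilon)=\mathsf E\sum_{j\in J_\varepsilon}\omega(|r_j|)^2 .$$

**Lemma 4.** *For all $\varepsilon$, $\kappa_n(\varepsilon)\le C$. If $G_n\to G$ and $G\{r=0\}=0$, then $\lim_{\varepsilon\to0}\limsup_n\kappa_n(\varepsilon)=0$.*

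*Proof.* Given $\mathcal H$, the indicators $\mathbf 1\{\eta_j\le-w\}$ of the observations outside $(-w,w]$ are independent, with nonrandom means in $[c,1-c]$. Each observation is outside with probability at least $1/2$, independently of the others. Therefore the characteristic function $\hat\nu$ satisfies, for some $c_0>0$,
$$(\mathsf E|\hat\nu(z)|^2)^{1/2}\le\exp\Big\{-c_0\sum_j(1-\cos r_jz)\Big\}=\mathsf Ee^{iz\Xi}.$$
Here $\Xi=\sum_j|r_j|D_j$, and the $D_j$ are independent differences of two independent Poisson variables with mean $c_0/2$.

Esseen's inequality [13, Section 1.5] states that $\omega(x)\le Cx\int_{-1/x}^{1/x}|\hat\nu(z)|\,dz$. By Minkowski's inequality,
$$(\mathsf E\omega(x)^2)^{1/2}\le Cx\int_{-1/x}^{1/x}\mathsf Ee^{iz\Xi}\,dz\le C\,\mathsf E(1-|\Xi|/x)_+\le C\,\mathsf P\{|\Xi|<x\}.$$
The middle step is Parseval's identity for the Fejér kernel, together with $\mathsf Ee^{iz\Xi}\ge0$.

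We now adapt the usual bound for the squared influences of a monotone Boolean function [12, Chapter 2]. A Poisson variable $P$ with mean $\mu$ satisfies $\mathsf E[Ph(P)]=\mu\,\mathsf Eh(P+1)$ for bounded $h$. Hence
$$\mathsf E[D_j\mathbf 1\{\Xi>0\}]=\frac{c_0}2\,\mathsf P\{-|r_j|<\Xi\le|r_j|\}.$$
Let $\Xi_\varepsilon=\sum_{j\in J_\varepsilon}|r_j|D_j$. The variables $D_j$, $j\in J_\varepsilon$, are centered, orthogonal and independent of $\Xi-\Xi_\varepsilon$. Bessel's inequality for $\mathbf 1\{\Xi>0\}-\mathbf 1\{\Xi-\Xi_\varepsilon>0\}$ yields
$$\kappa_n(\varepsilon)\le C\sum_{j\in J_\varepsilon}\mathsf P\{|\Xi|<|r_j|\}^2\le C\,\mathsf P\{|\Xi|\le|\Xi_\varepsilon|\}.$$
This proves the first claim. For the second, note that $\Xi/\sqrt{c_0N}$ is asymptotically standard normal by (1), while $\Xi_\varepsilon/\sqrt{c_0N}$ has variance $g_n(\varepsilon)$. ∎

**Lemma 5.** *If $G_n\to G$, then for every $\theta>0$*
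$$\lim_{\varepsilon\to0}\limsup_n\mathsf P\Big\{\frac1N\sum_{j\in J_\varepsilon}\tau_n(-3|r_j|,3|r_j|)^2>\theta\Big\}=0.$$

*Proof.* For a finite measure $\mu$ on the line and $B>0$, the Hardy–Littlewood maximal inequality gives
$$\nu\{z:\ \mu(z-x,z+x)>B\,\nu(z-x,z+x)\text{ for some }x>0\}\le2\mu(\mathbb R)/B. \tag{10}$$
It holds for an arbitrary $\nu$, because every finite family of intervals has a subfamily with the same union which covers each point at most twice.

The process $Y(t)=X_0(t)-S$, $|t|\le w$, is $\mathcal H$-measurable, and w.h.p. $\bar X=S+\bar Y$ on $[-w,w]$. For an $\mathcal H$-measurable set of times $\mathcal T\subset[-w,w]$ of Lebesgue measure $|\mathcal T|$, put
$$m_{\mathcal T}(x)=\operatorname{Leb}\{t\in\mathcal T:|S+\bar Y(t)|<x\}.$$
Fix $\beta>0$. Apply (10) conditionally on $\mathcal H$, with $\mu$ the image under $\bar Y$ of Lebesgue measure on $\mathcal T$, and with $B=2|\mathcal T|/\beta$. With probability at least $1-\beta$ we get $m_{\mathcal T}(3x)\le6B\,\omega(x)$ for all $x>0$. So, by Markov's inequality, with probability at least $1-2\beta$,
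$$\frac1N\sum_{j\in J_\varepsilon}m_{\mathcal T}(3|r_j|)^2\le\frac C{\beta^3}\,\frac{|\mathcal T|^2}N\,\kappa_n(\varepsilon). \tag{11}$$

By Lemma 1, choose $A$ so that $I=[-A\sqrt N,A\sqrt N]$ contains both times $T(\pm3\bar r)$ with probability at least $1-\beta$. On this event, up to a set of vanishing probability,
$$\tau_n(-x,x)=m_I(x)\quad\text{for all }x\le3\bar r.$$
If $G\{r=0\}=0$, the lemma follows from (11) with $\mathcal T=I$ and Lemma 4.

Now let $G\{r=0\}>0$, so that $L$ has a Brownian part. We use the fact that $\bar X$ is then flat most of the time. For $0<d<1$ take
$$\mathcal T=\{t\in I:\bar Y(t)>\bar Y(t-d)\}.$$
Part 1 of Lemma 3, applied to arbitrary deterministic sequences of times, gives
$$\limsup_n\,\sup_{t\in I}\mathsf P\{t\in\mathcal T\}\le\mathsf P\Big\{\sup_{[1-d,1]}L\ge\sup_{[0,1-d]}L\Big\}.$$
As $d\to0$, the right side tends to $\mathsf P\{L_1=\bar L_1\}$, which equals $\mathsf P\{\inf_{[0,1]}L=0\}$ by time reversal. This probability is zero, because a Lévy process with a Brownian part enters $(-\infty,0)$ immediately. Thus $\limsup_n\mathsf E|\mathcal T|/\sqrt N\to0$ as $d\to0$. Since $\kappa_n\le C$, we can fix $d$ so that, for all $\varepsilon$ and large $n$, the right side of (11) is below $\theta$ with probability at least $1-\beta$.

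It remains to compare $m_I$ with $m_{\mathcal T}$. If $t\in I\setminus\mathcal T$ and $|\bar X(t)|<3\varepsilon$, then $\bar X$ is constant on $[t-d,t]$, so $\tau_n[-3\varepsilon,3\varepsilon]\ge d$. By part 3 of Lemma 3,
$$\limsup_n\mathsf P\{\tau_n[-3\varepsilon,3\varepsilon]\ge d\}\le\mathsf P\{\tau_*[-3\varepsilon,3\varepsilon]\ge d\}.$$
This tends to zero with $\varepsilon$, since a stationary random measure a.s. has no atom at zero. Outside this event $m_I(x)=m_{\mathcal T}(x)$ for $x\le3\varepsilon$. As $\beta$ is arbitrary, the lemma is proved. ∎

**Lemma 6.** *If $G_n\to G$, then $R_n$ is tight, and every limit point $(\zeta,\tau,R)$ of $(\zeta_n,\tau_n,R_n)$ satisfies*
$$\gamma+\int\tau(0,u)^2\Lambda(du)\ \le\ R\ \le\ \gamma+\int\tau[0,u]^2\Lambda(du)\quad\text{a.s.} \tag{12}$$

*Proof.* Put $U_i(t)=N(\hat F(t/N)-\hat F_{i-}(t/N))$, so that
$$N\hat q_{i-}=\inf\{t:X_0(t)\ge U_i(t)\}.$$
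By (1), (2) and (4), there are numbers $\theta_n\to0$ such that w.h.p.
$$|U_i(t)|\le2|r_i|\ \text{ for all }i,t;\qquad |U_i(t)-u_i|\le\theta_n|u_i|\ \text{ if }|t|\le w<|\eta_i|. \tag{13}$$
By (8), the first bound places $N\hat q_{i-}$ between $T(-2|r_i|)$ and $T(2|r_i|)$, hence in $(-w,w]$. In particular,
$$|\Delta_i|\le T(2|r_i|)-T(-2|r_i|). \tag{14}$$
The second bound then gives, for $|\eta_i|>w$,
$$T(u_i-\theta_n|u_i|)-T(0)\le\Delta_i\le T(u_i+\theta_n|u_i|)-T(0). \tag{15}$$

Choose $0<\varepsilon<K<\infty$ with $G\{|r|=\varepsilon\}=G\{|r|=K\}=0$. We split the sum defining $R_n$ into four parts.

*Indices with $|r_i|\le\varepsilon$.* By (14) and Lemma 5, their contribution tends to zero in probability when $n\to\infty$ and then $\varepsilon\to0$.

*Indices with $|r_i|>\varepsilon$ and $|\eta_i|\le w$.* By (14) and Lemma 2,
$$\max_{|r_i|>\varepsilon}|\Delta_i/r_i|=O_P(1).$$
Together with the previous part, this already proves tightness of $R_n$. Since $\mathsf E\,N^{-1}\sum_ir_i^2\mathbf 1\{|\eta_i|\le w\}\le Cw/N$, the present indices contribute $o_P(1)$.

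*Indices with $|r_i|>K$ and $|\eta_i|>w$.* By Chebyshev's inequality and (1), the sum of $u_i^2/(Ns_n^2)$ over them tends to $s^{-2}\int_{|r|>K}\pi(1-\pi)\,dG$ in probability. By (15) and part 3 of Lemma 2, their contribution therefore tends to $\gamma$ in probability when $n\to\infty$ and then $K\to\infty$.

*Indices with $\varepsilon<|r_i|\le K$ and $|\eta_i|>w$.* Let $\Lambda_n$ be the sum of $\delta_{u_i}/(Ns_n^2)$ over them. By Chebyshev's inequality, $\Lambda_n$ converges weakly in probability to $\Lambda^{\varepsilon,K}$, defined as in (3) with integration over $\varepsilon<|r|\le K$. By (15), their contribution lies between
$$\int\tau_n(0,(1-\theta_n)u)^2\Lambda_n(du)\quad\text{and}\quad\int\tau_n[0,(1+\theta_n)u]^2\Lambda_n(du).$$
The function $(\tau,u)\mapsto\tau(0,u)$ is lower semicontinuous. The function $(\tau,u)\mapsto\tau[0,u]$ is upper semicontinuous and locally bounded. By the Skorokhod representation and Fatou's lemma, any joint limit of this contribution lies between $\int\tau(0,u)^2d\Lambda^{\varepsilon,K}$ and $\int\tau[0,u]^2d\Lambda^{\varepsilon,K}$.

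Let $\varepsilon\to0$ and $K\to\infty$. Since $\Lambda^{\varepsilon,K}$ increases to $\Lambda$, we obtain (12). ∎

*Proof of Theorems 1 and 5.* By (1), the sum $\sum_ju_j/(s_n\sqrt N)$ satisfies Lindeberg's condition. Theorem 1 follows from (8) and Lemma 1.

By (13), w.h.p.
$$N^2\hat e^2=\sum_iU_i(T(0))^2=\sum_iu_i^2+o_P(N)=Ns_n^2+o_P(N).$$
Lemma 1 now gives $T(N\hat e)-T(-N\hat e)=2s_n\sqrt N+o_P(\sqrt N)$. By (8), this is Theorem 5. ∎

*Proof of Theorem 4.* By Lemma 3, the measure $\tau$ in (12) is distributed as $\tau_*$ and is independent of $\zeta$. It has no fixed atoms, so the two bounds in (12) coincide a.s. by Fubini's theorem. This proves the convergence. Finiteness of $R$ follows from tightness.

Let $\Lambda\ne0$. The strong law for $L$ gives $\tau_*(0,x]/x\to1$ a.s. By the ergodic theorem, $\mathsf E\tau_*[0,u]=|u|$. If $\tau_*[0,u]$ were a.s. constant for some $u\ne0$, then $\tau_*(0,x]-x$ would be bounded in $x>0$. This is impossible, since $L$ is not deterministic and hence $\limsup_t(L_t-t)=\infty$ a.s. Therefore $\mathsf E\tau_*[0,u]^2>u^2$. When $G\{r=0\}=0$, it follows that
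$$\mathsf ER>\gamma+\int u^2\Lambda(du)=1.$$

If $L$ has a Brownian part or is compound Poisson, then $\mathsf P\{\bar L_A\le1\}>0$ for every $A$. Choose $K$ with $\mathsf P\{O_\infty<K\}>0$. The strong Markov property at the passage above zero and the portmanteau theorem give
$$\mathsf P\{\tau_*[0,K+1]\ge A\}\ge\mathsf P\{O_\infty<K\}\,\mathsf P\{\bar L_A\le1\}>0.$$
By stationarity, the mass of every nondegenerate interval is unbounded. Since $\Lambda[u_0,\infty)>0$ for some $u_0>0$, we have $R\ge c\,\tau_*[0,u_0]^2$. So $R$ is unbounded. ∎

*Proof of Theorem 2.* By compactness we may assume that $G_n\to G$. Statement 1 is contained in Lemma 6. The conditions in statements 2 and 3 become $G\{|r|=\infty\}=1$ and $G\{r=0\}=1$. In both cases $\Lambda=0$, and (12) gives $R=1$ and $R=0$ respectively. It remains to prove necessity.

*Necessity in statement 2.* Let $G\{|r|<\infty\}>0$, so that $\gamma<1$. If $L$ is nonlattice, Theorem 4 shows that $R=\gamma$, or $\mathsf ER>1$, or $R$ is unbounded. Each alternative excludes $R_n\to1$.

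Let $L$ be lattice. Then it is compound Poisson, $G$ vanishes near $r=0$, and $\Lambda$ is finite. Take a limit point $(\tau,R)$ and put $\Psi(\tau)=\int\tau[0,u]^2\Lambda(du)$. By part 3 of Lemma 2, $\tau[0,u]=O(|u|)$ a.s. as $|u|\to\infty$. Hence $\Psi(\tau)<\infty$ a.s.

In the representation (9), condition on $\tau'$, $O$ and the successive jump sizes of $L$. The holding times of $L$ remain independent and exponential. The number of them before $O-y+L$ exceeds $y$ is now fixed and finite. Multiply these holding times by $1/y$, and denote the resulting measure (9) by $\tilde\tau$.

The law of $\tilde\tau$ is absolutely continuous with respect to that of $\tau$. Also $\tilde\tau\le\tau$ everywhere, and $\tilde\tau=\tau/y$ on $(-y,y)$. Thus
$$\Psi(\tilde\tau)\le y^{-2}\Psi(\tau)+\int_{|u|\ge y}\tau[0,u]^2\Lambda(du).$$
For large $y$ the right side is below $1-\gamma$ with positive probability. By absolute continuity, $\mathsf P\{\Psi(\tau)<1-\gamma\}>0$. Now (12) gives $\mathsf P\{R<1\}>0$.

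*Necessity in statement 3.* Let $R_n\to0$. Then $\gamma=0$ by (12). Suppose that $G\{\varepsilon<|r|<K\}>0$ for some $0<\varepsilon<K<\infty$. The set $J=\{i:\varepsilon<|r_i|<K\}$ then has at least $cN$ elements. Since $|J|^{-1}\sum_{i\in J}\Delta_i^2\le CR_n$, we get $\Delta_\iota\to0$ in probability for an independent uniform index $\iota\in J$.

Fix an integer $l$. Draw independent uniform indices $\iota_1,\dots,\iota_l\in J$, and replace the corresponding observations one after another by independent copies. At each step, the samples before and after the replacement have the original law, and each is independent of the index used. They also give the same estimate when that index is deleted. Hence each step changes $N\hat q$ by $o_P(1)$. The final estimate $\tilde q$ therefore satisfies
$$N(\tilde q-\hat q)\to0\quad\text{in probability.} \tag{16}$$

Call $i\in J$ *favorable* if $r_i>0$ and $\eta_i<-w$, or if $r_i<0$ and $\eta_i>w$. W.h.p. at least $c|J|$ indices are favorable. Given such a sample, the following event has probability at least $c^{2l}-o(1)$: the chosen indices are distinct and favorable, and each new value falls on the opposite side of $[-w,w]$.

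On this event $X_0$ is lowered by at least $l\varepsilon$ throughout $[-w,w]$. Since $N\tilde q\in[-w,w]$ w.h.p., it follows that $N\tilde q\ge T(l\varepsilon)$, up to a set of vanishing probability. By part 3 of Lemma 2 we can choose $l$ so that $T(l\varepsilon)-T(0)\ge1$ with probability at least $1/2$. Then
$$\liminf_n\mathsf P\{N(\tilde q-\hat q)\ge1\}\ge c^{2l}/2,$$
which contradicts (16). Hence $G\{r=0\}=1$. ∎

*Proof of Theorem 3.* The assumption means that $\bar r^2\le CN/n\le C$. By (14), w.h.p.
$$\hat v_n\le nN^{-2}\big(T(2\bar r)-T(-2\bar r)\big)^2.$$
So it suffices to show that $T(2\bar r)-T(-2\bar r)=O_P(\bar r^2)$.

Let $\sigma=T(-2\bar r)$ and $W'_t=W_{\sigma+t}-W_\sigma$. For $B\ge4$, let $\vartheta\le\infty$ be the exit time of $W'$ from $(-B\bar r,4\bar r)$. The jumps of $W'$ are at most $\bar r$ in absolute value, so optional stopping gives
$$\mathsf P\{W'_\vartheta\le-B\bar r\}\le5/B,\qquad\mathsf E\langle W'\rangle_\vartheta\le(B+1)^2\bar r^2.$$
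By (6) with $\chi=1$ and Lemma 1, w.h.p. $\langle W'\rangle_t\ge ct$ for $t\le B^3\bar r^2$. Hence $\mathsf P\{\vartheta>B^3\bar r^2\}\le C/B+o(1)$.

The drift of $X$ is positive, so an exit at the upper end implies $T(2\bar r)\le\sigma+\vartheta$. Therefore
$$\mathsf P\{T(2\bar r)-T(-2\bar r)>B^3\bar r^2\}\le C/B+o(1),$$
which proves the theorem. ∎

## 8 Conclusions

Whether the delete-one jackknife works for a component quantile can be decided from the concentrations alone. It is consistent exactly when large residuals carry asymptotically all of the variance. Its ratio to the asymptotic variance tends to zero exactly when small residuals do, as happens when the concentrations vary little around an interior point of the simplex. The well-conditioned designs of [9] lie between these cases. The estimator of Section 6 is consistent in all of them. Interpolated or smoothed quantile estimators, and components whose density vanishes at $q$, are not covered by these results.
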